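\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\CA}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{\Large A Dichotomy for Estimating Gini Index\\ with a Guaranteed Error Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing sequential fixed-width confidence intervals for Gini index are known to attain their level only as the margin of error $d$ tends to zero. This article determines which assumptions on the income tail allow a true guarantee, and what the guarantee costs. We treat every closed, scale-invariant model that contains the top income groups of each of its populations. Only two things can happen. Either some population admits no nontrivial upper confidence limit, or one sequential procedure has at least the nominal coverage for every $d$ and every population. In the second case the guarantee is free to first order: the expected sample size is asymptotically that of an oracle who knows the variance, whenever a moment of order above two exists. If the model is also closed under top-coding, the procedure has the optimal exponent under infinite variance, and the smallest adequate fixed sample size is either polynomial in $1/d$ or at least $e^{(1-o(1))/d}$. This gap is sharp, and it is attained by a nonparametric model containing the classical income distributions.

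\medskip
\noindent\textbf{KeyWords:} Bahadur--Savage theorem, fixed width confidence interval, Gini index, heavy tails, and stopping rule.\\
\textbf{Classification:} 62L12, 62G15, 62G32 and 91B82.
\end{abstract}

\section{Introduction}
The inequality of incomes in a population is most often reported through Gini index. For an income distribution $F$ with mean $\mu_F$, the index and its usual estimator from i.i.d.\ incomes $X_1,\dots,X_n$ are
\[
G_F=\frac{E|X_1-X_2|}{2\mu_F},\qquad
\wh G_n=\frac1{2\bar X_n}\binom n2^{-1}\sum_{i<j}|X_i-X_j| .
\]
An agency planning a survey would like to announce a margin of error $d$ and a confidence coefficient $1-\alpha$, and then interview no more households than are needed.

Chattopadhyay and De (2015) posed this problem and gave a purely sequential rule in the tradition of Chow and Robbins (1965) and Sproule (1985). Under moment conditions they showed that, as $d\downarrow0$, its coverage tends to $1-\alpha$ and its expected sample size is equivalent to the optimal size $C$. Limit theorems of this kind now exist for complex surveys (Shivam et al., 2026) and for infinite variance (Blanchet et al., 2026). They do not say that the level is attained at the margin actually used.

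Such a guarantee needs an assumption, because a group too small to be sampled may hold nearly all the income. This is the phenomenon of Bahadur and Savage (1956); for inequality measures see Dufour et al.\ (2022). The closest positive results concern the mean and rest on a known numerical bound. Romano and Wolf (2000) obtain valid and asymptotically efficient intervals when the support is a known compact set. Hickernell et al.\ (2013) and Kunsch et al.\ (2019) obtain guaranteed fixed-width procedures under a known bound on a ratio of moments, with cost optimal up to constants in the latter paper. Topological criteria for the existence of estimators and tests are given by Le Cam and Schwartz (1960), Dembo and Peres (1994) and Boeken et al.\ (2026). These criteria do not identify the sample size required.

Assumptions on incomes usually concern the shape of the tail, and an assumption of that kind holds for the richest ten percent whenever it holds for the whole population. In this article we classify all models with this property. The main finding is that the weakest form of solvability implies a very strong one. If it is possible at all to bound Gini index away from 1, then it can be estimated within every $d$, at every level, with a finite-sample guarantee and with expected sample size $C(1+o(1))$. We also determine when sequential sampling is really needed, which is the analogue for Gini index of the question of Dantzig (1940).

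Section 2 states the problem. Section 3 gives the procedure and the main theorems, section 4 applies them to specific income models, and section 5 has some closing remarks. All proofs are in the appendix.

\section{Problem Statement and Optimal Sample Size}
Incomes are positive, and $\alpha,d\in(0,1/2)$ throughout. For a law $F$ on $(0,\infty)$ and $0<t<1$, put
\[
Q_F(t)=\inf\{x:P_F(X>x)\le t\},\qquad T_F(t)=\int_0^tQ_F(u)\,du,\qquad
\gamma_F=\sup\{p:E_FX^p<\infty\}.
\]
The richest fraction $t$ of the population has the law $F^{[t]}$ with quantile function $u\mapsto Q_F(tu)$. Let $\DD$ be the set of laws with $\gamma_F>1$. We call $\PP\subset\DD$ a \emph{hereditary model} if
\begin{itemize}
\item[(H1)] it is closed under multiplying all incomes by a positive constant;
\item[(H2)] $F\in\PP$ implies $F^{[t]}\in\PP$ for $0<t<1$;
\item[(H3)] it contains every law in $\DD$ that is a weak limit of its members.
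\end{itemize}
It is \emph{closed under top-coding} if it contains the law of $\min(X,c)$, $c>0$, whenever it contains the law of $X$. A \emph{runaway sequence} is a sequence in $\PP$ whose means tend to infinity and which converges weakly to a law on $(0,\infty)$. That law is called a \emph{runaway limit}.

To prevent a procedure from extracting information from infinitely many digits of one income, we let it see the records $Y_i=X_ie^{\eps_iZ_i}$. Here the $Z_i$ are i.i.d.\ uniform on $(-1,1)$, and the precision $\eps_i>0$ is chosen by the procedure from earlier records, as small as it likes.\footnote{This convention is needed only in theorem 1(a). The other lower bounds hold even when incomes are observed exactly.} A procedure may randomize. It stops after $N$ records and reports a number $\widetilde G$. It is \emph{guaranteed} on $\PP$ if
\begin{equation}\label{goal}
P_F(N<\infty)=1\quad\text{and}\quad P_F(\widetilde G-d<G_F<\widetilde G+d)\ge1-\alpha\qquad\text{for all }F\in\PP .
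\end{equation}

If $F$ has finite variance, then $\sqrt n(\wh G_n-G_F)\to N(0,\xi^2)$ in law (Hoeffding, 1948), where
\[
\xi^2=\operatorname{Var}\psi(X),\qquad \psi(x)=\bigl(E|x-X|-G_Fx-G_F\mu_F\bigr)/\mu_F .
\]
An oracle who knew $\xi>0$, and was content with approximate coverage, would therefore take
\[
C=C_F(d)=z^2\xi^2/d^2
\]
observations, where $z=\Phi^{-1}(1-\alpha/2)$. We ask when \eqref{goal} can be achieved, and whether it costs more than $C$.

\section{The Sequential Estimation Procedure}
As in Stein (1945), pilot data fix the size of a final sample. The pilot data give a confidence set for $F$, and we plan for the least favorable law in this set, following the idea of Berger and Boos (1994).

For $H\in\DD$, let $n_H$ be the smallest integer $n_0\ge2$ such that
\[
P_H\bigl(|\wh G_n-G_H|\ge d-d^2\bigr)\le\alpha(1-d)\qquad\text{for all }n\ge n_0 .
\]
It is finite because $\wh G_n$ is consistent. Let $Y_{(1)}\ge\dots\ge Y_{(m)}$ be $m\ge4$ records of precision $1/m$, and put
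\[
\ell=\sqrt{\log(2m^3/\alpha)},\qquad a_i^-=(\sqrt i-\ell)_+^2/m,\qquad a_i^+=(\sqrt i+\ell)^2/m .
\]
With the conventions $Q_H(0)=\infty$ and $Q_H(t)=0$ for $t\ge1$, define
\begin{align*}
\CA_m&=\bigl\{H\in\PP:\ e^{-1/m}Q_H(a_i^+)<Y_{(i)}<e^{1/m}Q_H(a_i^-)\text{ for }i=1,\dots,m\bigr\},\\
\nu_m&=\sup\{n_H:H\in\CA_m\},
\end{align*}
and set $\nu_m=2$ if $\CA_m$ is empty. Since the inequalities are strict, a supremum over $\CA_m$ is a lower semicontinuous, hence measurable, function of the records.

\subsection{Implementation and Characteristics}
\textbf{Stage 1:} Let $m$ run through the powers of 2 that are at least $1/d$. In the round of size $m$, draw $m$ new records of precision $1/m$ and find $\nu_m$. Stop at the first round for which $\nu_m\le m\log m$, and call its size $M$.\\
\textbf{Stage 2:} Draw $\nu_M$ new records of precision $d^2/2$, and let $\widetilde G$ be their sample Gini index. Report the interval $(\widetilde G-d,\widetilde G+d)$.

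The total sample size $N_d$ satisfies $\nu_M\le N_d\le2M+\nu_M$.

\begin{theorem}\label{t1}
Let $\PP$ be a hereditary model.
\begin{itemize}
\item[(a)] Suppose some runaway limit $F$ lies in $\DD$, and so in $\PP$. Then every upper confidence limit $\overline G$ with $P_H(N<\infty,\ \overline G<G_H)\le\alpha$ for all $H\in\PP$ satisfies
\[
P_F(N<\infty,\ \overline G<1)\le\alpha .
\]
In particular, no procedure is guaranteed when $2d<1-G_F$.
\item[(b)] Suppose no runaway limit lies in $\DD$. Then the procedure above is guaranteed on $\PP$ for every $d$ and $\alpha$. Moreover, for $F\in\PP$ and as $d\downarrow0$:
\begin{itemize}
\item[(i)] if $\gamma_F>2$ and $\xi>0$, then $N_d/C\to1$ in probability, $E_F(N_d/C)\to1$, and the coverage probability tends to $1-\alpha$;
\item[(ii)] if $\gamma_F\le2$, then $E_FN_d\le d^{-\gamma_F/(\gamma_F-1)-o(1)}$.
\end{itemize}
\end{itemize}
\end{theorem}

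The hypothesis of (b) is qualitative and carries no rate. The rate comes from heredity, which lets the hypothesis be applied to ever smaller top groups. The next theorem shows that the resulting sample sizes cannot be reduced.

\begin{theorem}\label{t2}
Consider any procedures, one for each $d$, that are guaranteed on $\PP$.
\begin{itemize}
\item[(i)] If $\PP$ is closed under top-coding, then every $F\in\PP$ with $\gamma_F\le2$ satisfies
\[
\limsup_{d\downarrow0}\frac{\log E_FN}{\log(1/d)}\ge\frac{\gamma_F}{\gamma_F-1}.
\]
\item[(ii)] Suppose $\PP$ contains all laws of finite variance under which $\log X$ has a log-concave density. Let $F$ be one of them, with $\log X$ having density $e^{-V}$, where $V''$ is continuous and positive on $\mathbb R$. Then for every $c_0<1$ and $\delta>0$ there is $H\in\PP$ with $|dH/dF-1|\le\delta$ and $\limsup_{d\downarrow0}E_HN/C_H(d)>c_0$.
\end{itemize}
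\end{theorem}

Part (ii) applies to every gamma and log-normal law $F$. Now let $n_\PP(d)$ be the smallest \emph{fixed} number of exactly observed incomes with which \eqref{goal} can be achieved, and let it be $\infty$ if there is none. Call a law \emph{Zipf-bounded} if $\sup_ttQ(t)<\infty$, that is, if its tail is no heavier than a Pareto tail of index 1.

\begin{theorem}\label{t3}
Let $\PP$ be a hereditary model.
\begin{itemize}
\item[(i)] If no runaway limit is Zipf-bounded, then $n_\PP(d)\le d^{-A}$ for some constant $A=A(\PP,\alpha)$.
\item[(ii)] If some runaway limit is Zipf-bounded and $\PP$ is closed under top-coding, then $n_\PP(d)\ge e^{(1-o(1))/d}$ as $d\downarrow0$.
\end{itemize}
\end{theorem}

Every law in $\DD$ is Zipf-bounded. Hereditary models closed under top-coding thus fall into three classes. In the first, no guarantee is possible. In the second, sequential sampling gives a guarantee at cost $C(1+o(1))$, while a fixed sample must be exponentially large. In the third, sequential sampling is again efficient and a fixed sample of polynomial size also suffices.

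\section{Illustration with Income Models}
The \emph{inverted Pareto coefficient} $b_F(t)=T_F(t)/\{tQ_F(t)\}$ is the mean income of the top fraction $t$ divided by the income needed to enter it (Blanchet et al., 2022). For $\kappa\ge1$ and $0<g<1$, define
\begin{align*}
\BB_\kappa&=\{F:\ \mu_F<\infty,\ b_F(s)\le\kappa\,b_F(t)\text{ for }0<s<t<1\},\\
\mathcal G_g&=\{F\in\DD:\ G_{F^{[t]}}\le g\text{ for }0<t\le1\},
\end{align*}
where $F^{[1]}=F$. The model $\BB_\kappa$ puts no bound on the support, on any moment, or on the tail index beyond finiteness of the mean.

\begin{theorem}\label{t4}
\begin{itemize}
\item[(i)] $\BB_\kappa$ and $\mathcal G_g$ are hereditary models to which theorem \ref{t1}(b) applies. The first is closed under top-coding and falls under theorem \ref{t3}(ii). The second falls under theorem \ref{t3}(i).
\item[(ii)] $\BB_1$ contains every law of finite mean under which $\log X$ has a log-concave density. Every member of $\BB_1$ with finite variance has $\gamma_F>2$.
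\item[(iii)] $n_{\BB_1}(d)\ge(1-2\alpha)e^{1/d-2}$ for all $d$, and $n_{\BB_1}(d)\le d^{-10}e^{1/d}$ for all small $d$.
\end{itemize}
\end{theorem}

By (ii), $\BB_1$ contains the gamma, Weibull, log-normal, Pareto, Singh--Maddala, Dagum, GB2 and double Pareto-lognormal laws of finite mean. On $\BB_1$, finite variance and $\xi>0$ suffice for efficiency. By (iii), the exponent in theorem \ref{t3}(ii) is sharp.

Chattopadhyay and De (2015) take $d=0.01$ and $\alpha=0.1$, and report values of $C$ between 686 and 1424 for three laws, all of which lie in $\BB_1$. With these values of $d$ and $\alpha$, a fixed sample with a guarantee on $\BB_1$ needs more than $10^{42}$ households. The same lower bound holds for the worst-case expected size of a sequential procedure, so the gain comes from adapting to the population.

The assumption need only be made for the rich. If $\PP$ falls under theorem \ref{t1}(b), then so does $\{F:F^{[t_0]}\in\PP\}$, because taking top groups preserves weak convergence and does not lower the mean. Thus the distribution of the poorest 99 percent may be left arbitrary.

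Not every plausible assumption is enough. Suppose we assume that $G_{F^{[t]}}$ is nondecreasing in $t$, so that richer groups are less unequal. The law with mass $p$ at $p^{-2}$ and mass $1-p$ at 1 has this property, and as $p\downarrow0$ these laws run away to the point mass at 1. Any hereditary model containing them falls under theorem \ref{t1}(a).

\section{Concluding Remarks}
For hereditary models, a guaranteed fixed-width interval for Gini index is either impossible or, to first order, no more expensive than an approximate one. Condition (H2) is essential here. The class $\{F:E_FX^{3/2}\le2\mu_F^{3/2}\}$ admits a guaranteed fixed sample size by lemma \ref{l1} below. Take a bounded $F$ for which the inequality is strict, and move its top fraction $t=Bd^3$ to the income $Ad/t$. For large $A$, then large $B$, and small $d$, the new law stays in the class and its Gini index is larger by at least $2d$. By lemma \ref{l4}, every guaranteed procedure has $E_FN\ge(1-2\alpha)/(Bd^3)$, which is of larger order than $C$.

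Two limitations should be stated. The number $\nu_m$ is a supremum over an infinite-dimensional set, and we give neither an algorithm for it nor a simulation study. Replacing it by a computable upper bound preserves the coverage, provided that the rule still stops. Also, although the coverage holds for every $d$, the efficiency statement is asymptotic, and we do not claim that $E_FN_d$ is close to $C$ at a particular margin.

\section{Appendix}
Below, $K$ and $c$ denote positive constants that may change from line to line. They may depend on $\PP$, $F$, $\alpha$ and fixed exponents, but not on $d$, $m$, $n$ or $H$. We generate incomes as $X_i=Q_F(U_i)$ with $U_i$ i.i.d.\ uniform on $(0,1)$. Weak convergence is equivalent to convergence of quantile functions at the continuity points of the limit.

Let $\theta_F=E\min(X_1,X_2)=2\int_0^1uQ_F(u)\,du$, and let $\wh\theta_n$ be the average of $\min(X_i,X_j)$ over $i<j$. Since $|x-y|=x+y-2\min(x,y)$,
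\begin{equation}\label{min}
1-G_F=\theta_F/\mu_F,\qquad 1-\wh G_n=\wh\theta_n/\bar X_n\in[0,1].
\end{equation}
Splitting the integral for $\theta_F$ at $t$ gives
\begin{equation}\label{big}
1-G_F\le2t+Q_F(t)/\mu_F .
\end{equation}
Hence Gini index tends to 1 along every runaway sequence.

For an integrable function $q$ on $(0,1)$, let $W_n(q)=(W_n'(q),W_n''(q))$ consist of the averages of $q(U_i\vee U_j)$, $i<j$, and of $q(U_i)$, each centered at its mean. This is linear in $q$. Write $|W_n|=|W_n'|+|W_n''|$.

\begin{lemma}\label{l1}
For $n\ge2$ we have $E|W_n(q)|\le\min(6\|q\|_1,\,3n^{-1/2}\|q\|_2)$. For a law $H$ with finite mean and $0<t<1$,
\begin{gather}
\mu_H(G_H-\wh G_n)=W_n'(Q_H)-(\wh\theta_n/\bar X_n)\,W_n''(Q_H),\label{ident}\\
\mu_H\,E_H|\wh G_n-G_H|\le6T_H(t)+3n^{-1/2}\|Q_H(\cdot\vee t)\|_2 .\label{dev}
\end{gather}
\end{lemma}
\begin{proof}
The density of $U_1\vee U_2$ is at most 2, and a U-statistic of degree 2 has variance at most $2/n$ times that of its kernel (Hoeffding, 1948). This gives the first claim. Identity \eqref{ident} follows from \eqref{min} and $\min(X_i,X_j)=Q_H(U_i\vee U_j)$. For \eqref{dev}, note that $\|Q_H-Q_H(\cdot\vee t)\|_1\le T_H(t)$.
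\end{proof}

Call $F$ and $H$ \emph{$r$-close} if
\[
Q_H(t)\le e^rQ_F\bigl((\sqrt t-r)^2\bigr)\qquad\text{for }r^2<t<1,
\]
and the same holds with $F$ and $H$ interchanged. Two facts follow directly from this definition. First, if $F_k\to F$ weakly and $H_k$ is $r_k$-close to $F_k$ with $r_k\to0$, then $H_k\to F$ weakly. Second,
\begin{equation}\label{zoom}
\text{if $F,H$ are $r$-close, then $F^{[t]},H^{[t]}$ are $(r/\sqrt t)$-close.}
\end{equation}

\begin{lemma}\label{l2}
For $F\in\PP$ we have $P_F(F\notin\CA_m)\le\alpha m^{-2}$. Any two members of $\CA_m$ are $r_m$-close, where $r_m=(2\ell+1)/\sqrt m$, so that $r_m^2\le K(\log m)/m$.
\end{lemma}
\begin{proof}
For a binomial variable with mean $\lambda$, Chernoff's inequality bounds the tail beyond $i$, on the side away from $\lambda$, by
\[
\exp\{-i\log(i/\lambda)+i-\lambda\}\le\exp\{-(\sqrt i-\sqrt\lambda)^2\}.
\]
So, except with probability $2me^{-\ell^2}=\alpha m^{-2}$, the $i$th smallest of $U_1,\dots,U_m$ lies in $(a_i^-,a_i^+)$ for every $i$. On this event $F\in\CA_m$.

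Let $H,H'\in\CA_m$ and $r_m^2<t<1$, and put $i=\lfloor(\sqrt{mt}-\ell)^2\rfloor$. Then $1\le i\le m$, $a_i^+\le t$ and $a_i^-\ge(\sqrt t-r_m)^2$. Therefore
\[
Q_H(t)\le e^{1/m}Y_{(i)}\le e^{2/m}Q_{H'}\bigl((\sqrt t-r_m)^2\bigr),
\]
and $2/m\le r_m$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
The next lemma is the main step. It shows that every law in the model that is close to $F$ has a top income total almost as small as the moments of $F$ suggest. The level $t$ in its proof is chosen in the manner of a P\'olya peak (see Drasin and Shea, 1972).

\begin{lemma}\label{l3}
Suppose no runaway limit lies in $\DD$. Let $F\in\PP$, $E_FX^p<\infty$ and $0<\beta<1-1/p$. There are $K$ and $r_0>0$ such that, whenever $r\le r_0$ and $H\in\PP$ is $r$-close to $F$,
\[
\mu_H\ge1/K\qquad\text{and}\qquad T_H(s)\le Ks^\beta\quad\text{for }r^2\le s\le1 .
\]
\end{lemma}
\begin{proof}
Put $\lambda=\beta+1/p<1$, and let $\mathcal K$ be the set of laws whose quantile functions satisfy $1\le Q(u)\le2u^{-\lambda}$ on $(0,1)$. By Helly's theorem $\mathcal K$ is weakly compact, and $\mathcal K\subset\DD$. We claim that there are $\eta\in(0,1)$ and $K_0$ such that
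\begin{equation}\label{local}
\text{every law in $\PP$ that is $\eta$-close to a member of $\mathcal K$ has mean at most $K_0$.}
\end{equation}
Otherwise some $H_k\in\PP$ with mean above $k$ is $(1/k)$-close to a member of $\mathcal K$, for each $k\ge2$. A subsequence then converges to a member of $\mathcal K$, which is a runaway limit in $\DD$.

Next we find top groups of $F$ that lie in $\mathcal K$ after rescaling. Let $f(u)=u^\lambda Q_F(u)$ and $c_1=(E_FX^p)^{1/p}$, so that $f(u)\le c_1u^\beta$. Fix $s_0>0$ with $2c_1s_0^\beta<f(1/2)$. For $0<s\le s_0$ put
\[
A=2c_1s^\beta,\qquad v=\inf\{u:f(u)>A\},\qquad t=3v/4 .
\]
Then $2s\le v\le1/2$, so $t>s$, and $f\le A$ on $(0,t]$. There is $u\in[v,3v/2)$ with $f(u)>A$, and since $Q_F$ is nonincreasing, $f(t)\ge(t/u)^\lambda f(u)>A/2$. Consequently
\[
1\le\frac{Q_F(tw)}{Q_F(t)}=w^{-\lambda}\frac{f(tw)}{f(t)}\le2w^{-\lambda}\qquad(0<w<1),
\]
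which says that $F^{[t]}$, with incomes divided by $Q_F(t)$, lies in $\mathcal K$.

If $s\ge r^2/\eta^2$, then $H^{[t]}$ is $\eta$-close to $F^{[t]}$ by \eqref{zoom}. By (H1), (H2) and \eqref{local}, its mean $T_H(t)/t$ is at most $K_0Q_F(t)$. Hence
\begin{equation}\label{top}
T_H(s)\le T_H(t)\le K_0f(t)\le2c_1K_0s^\beta\qquad\text{for }r^2/\eta^2\le s\le s_0 .
\end{equation}
Take $r_0=\min(\eta\sqrt{s_0},1/4)$. For $r^2\le s\le\eta^2s_0$, apply \eqref{top} at $s/\eta^2$. For larger $s$, use $T_H(s)\le\mu_H\le T_H(s_0)/s_0$. Finally, $\mu_H\ge Q_H(1/4)/4\ge Q_F(9/16)/(4e)$ by closeness.
\end{proof}

\noindent\emph{Part (a).} Let $F_k$ run away to $F$. At precision $\eps$, the logarithm of a record has density $y\mapsto P(|\log X-y|<\eps)/(2\eps)$. By Scheff\'e's theorem, the total variation distance $\delta_k(\eps)$ between the laws of one record under $F_k$ and under $F$ tends to 0. Coupling the records one at a time, the distance between the laws of the first $n$ records, together with the randomization, is at most $\sum_{i\le n}E_F\delta_k(\eps_i)$. This tends to 0 by dominated convergence.

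Fix $u<1$. Since $G_{F_k}>u$ for large $k$,
\[
P_F(N\le n,\ \overline G<u)=\lim_kP_{F_k}(N\le n,\ \overline G<u)\le\alpha .
\]
Now let $n\to\infty$ and $u\uparrow1$. If a guaranteed procedure existed with $2d<1-G_F$, then $\overline G=\widetilde G+d$ would be below 1 with $P_F$-probability at least $1-\alpha>\alpha$, which is impossible.

\medskip
\noindent\emph{Part (b): termination and (ii).} Imagine that all rounds of stage 1 are carried out, including those after $M$. Take $p\in(1,2]$ with $E_FX^p<\infty$, and $0<\beta<1-1/p$. Suppose $F\in\CA_m$ and $r_m\le r_0$. By lemmas \ref{l2} and \ref{l3}, every $H\in\CA_m$ satisfies
\begin{equation}\label{env}
Q_H(u)\le T_H(u)/u\le Ku^{\beta-1}\qquad\text{for }r_m^2\le u<1 .
\end{equation}
Take $t=\max(r_m^2,1/n)$ in \eqref{dev}. Since $\beta<1/2$, we have $\|Q_H(\cdot\vee t)\|_2^2\le Kt^{2\beta-1}$, and so $E_H|\wh G_n-G_H|\le Kt^\beta$. By Markov's inequality, $\nu_m\le Kd^{-1/\beta}$ as soon as $r_m^2\le cd^{1/\beta}$. Thus there is a round size $m_*\le Kd^{-1/\beta}\log(1/d)$ such that
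\begin{equation}\label{stop}
m\ge m_*\ \text{ and }\ F\in\CA_m\quad\text{imply}\quad\nu_m\le m\log m .
\end{equation}
It follows that $P_F(M>m)\le\alpha m^{-2}$ for every round size $m\ge m_*$. In particular $M<\infty$ almost surely. Since $N_d\le2M+M\log M$, summing over powers of 2 gives
\begin{equation}\label{tail}
E_F(N_d;\,M>m_*)\le\sum_{m>m_*}4\alpha m^{-2}(2m+m\log m)\le K .
\end{equation}
So $E_FN_d\le Kd^{-1/\beta}\log^2(1/d)$ for small $d$. When $\gamma_F\le2$, we may take $\beta$ arbitrarily close to $1-1/\gamma_F$, which proves (ii).

\medskip
\noindent\emph{Coverage.} Let $B$ be the event that $F\notin\CA_m$ in some round. Then $P_F(B)\le\frac43\alpha d^2\le\alpha d$, and off $B$ we have $\nu_M\ge n_F$. Given stage 1 and off $B$, the sample Gini index of the true stage 2 incomes is therefore at distance less than $d-d^2$ from $G_F$, except with probability $\alpha(1-d)$. By \eqref{min}, passing to the records multiplies $1-\wh G_n$ by a factor between $e^{-d^2}$ and $e^{d^2}$. Both values lie in $[0,1]$, so they differ by at most $d^2$. This proves \eqref{goal}.

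\medskip
\noindent\emph{Part (i).} Take $2<p<\gamma_F$ and $1/2<\beta<1-1/p$, and fix $\eps\in(0,1)$. We claim that for all small $d$,
\begin{equation}\label{claim}
n_H\le(1+\eps)C\quad\text{if $H\in\PP$ is $r_m$-close to $F$ and }m\ge C/\log^2C .
\end{equation}
Consider any sequence $d\downarrow0$, with corresponding $m$ and $H$ as in \eqref{claim}, and with integers $n\ge\lfloor(1+\eps)C\rfloor$. Put $t=r_m^2=O(d^2\log^3(1/d))$, and write
\[
Q_H-Q_F=\{Q_H-Q_H(\cdot\vee t)\}+\{Q_H(\cdot\vee t)-Q_F\}.
\]
By lemma \ref{l3}, the first term has $L^1$ norm at most $Kt^\beta=o(d)$. The second tends to 0 almost everywhere, because $H\to F$ weakly. As in \eqref{env}, it is dominated by $Ku^{\beta-1}+Q_F(u)$, which is square integrable, so it tends to 0 in $L^2$. Thus $\mu_H\to\mu_F$ and $\theta_H\to\theta_F$, and lemma \ref{l1} gives
\[
W_n(Q_H)=W_n(Q_F)+o_P(d),\qquad W_n(Q_F)=O_P(d).
\]
By \eqref{ident}, the estimation errors under $H$ and under $F$, computed from the same $U_i$, differ by $o_P(d)$. The central limit theorem under $F$ now yields
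\[
\limsup P_H\bigl(|\wh G_n-G_H|\ge d-d^2\bigr)\le2\Phi(-z\sqrt{1+\eps})<\alpha .
\]
As the sequence was arbitrary, \eqref{claim} follows. The central limit theorem also gives $n_F\ge(1-\eps)C$ for small $d$.

Now let $m_*$ be the smallest power of 2 that is at least $3C/\log C$. For small $d$ we have $m_*\ge1/d$ and $2C\le m_*\log m_*\le7C$. So \eqref{stop} holds by \eqref{claim}, and hence so does \eqref{tail}. Off $B$ we have $M\le m_*=o(C)$ and
\[
(1-\eps)C\le n_F\le\nu_M\le(1+\eps)C .
\]
The last inequality follows from \eqref{claim} if $M\ge C/\log^2C$, and from $\nu_M\le M\log M$ otherwise. Moreover,
\[
E_F(N_d;B)\le\alpha d\,(2m_*+m_*\log m_*)+K=o(C).
\]
Since $\eps$ is arbitrary, $N_d/C\to1$ in probability and in mean. Also $\nu_M/C\to1$ in probability, and $\nu_M$ is independent of the stage 2 data. The central limit theorem then shows that the coverage tends to $1-\alpha$. \qed

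\subsection{Proof of Theorem \ref{t2}}
\begin{lemma}\label{l4}
Let $F,H\in\PP$ satisfy $Q_F=Q_H$ on $[t,1)$ and $|G_F-G_H|\ge2d$. Then every guaranteed procedure has $E_FN\ge(1-2\alpha)/t$.
\end{lemma}
\begin{proof}
Run the procedure on $Q_F(U_i)$ and on $Q_H(U_i)$ with the same auxiliary randomness. With probability at least $1-2\alpha$ both intervals cover, and then the two reports differ. This requires $U_i<t$ for some $i\le N$, an event of probability at most $\sum_iP_F(N\ge i)\,t=tE_FN$.
\end{proof}

\noindent\emph{Part (i).} Let $F_t\in\PP$ be the top-coded law with quantile function $Q_F(\cdot\vee t)$, and let $D(t)=\mu_F-\mu_{F_t}$. Since $\theta_F-\theta_{F_t}\le2tD(t)$, for small $t$ we have
\[
G_F-G_{F_t}\ge\frac{\theta_F-2tD(t)}{\mu_F-D(t)}-\frac{\theta_F}{\mu_F}\ge cD(t).
\]
Fix $\beta\in(1-1/\gamma_F,1)$. Suppose $D(t)\le t^\beta$ for all small $t$. Then $Q_F(t/2)-Q_F(t)\le2t^{\beta-1}$, and summing over dyadic levels gives $Q_F(t)=O(t^{\beta-1})$. This would imply $\gamma_F\ge1/(1-\beta)$, which is false. So $D(t)>t^\beta$ along a sequence $t\downarrow0$. Lemma \ref{l4} with $d=ct^\beta/2$ shows that $E_FN$ is at least a constant times $d^{-1/\beta}$ along this sequence. Let $\beta\downarrow1-1/\gamma_F$.

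\medskip
\noindent\emph{Part (ii).} The argument is a Bayes bound in the spirit of Stein and Wald (1947). The function $\psi$ is strictly convex, so $\xi>0$. Functions $g$ for which $g(e^y)$ is smooth and compactly supported in $y$ are dense in $L^2(F)$. Choose one with $\operatorname{Cov}(g,\psi)^2>c_0\xi^2\operatorname{Var}g$, where we may assume $c_0>0$. Let $dH_h=e^{hg-\Lambda(h)}dF$, where $\Lambda$ is the normalizing function.

For small $h_0$ and $|h|\le h_0$, the function $V(y)-hg(e^y)$ is convex, so $H_h\in\PP$; also $|dH_h/dF-1|\le\delta$. The function $G(h)=G_{H_h}$ is smooth, with $G'(0)=\operatorname{Cov}(g,\psi)$, and $\Lambda''(0)=\operatorname{Var}g$. Let $a=\min|G'|$, $I=\max\Lambda''$ and $\bar\xi^2=\max\xi^2(H_h)$, the extrema being over $[-h_0,h_0]$. Shrinking $h_0$, we arrange that $c_0\bar\xi^2I<a^2$.

Suppose the conclusion fails for every $H_h$. We may assume $N\ge1/d$, since the extra observations cost $o(d^{-2})$. Give $h$ the uniform prior on $[-h_0,h_0]$. Extend $\Lambda$ from this interval to a $C^2$ function on $\mathbb R$ with $\Lambda''$ constant on each side of the interval. Let $\pi$ be the density on $\mathbb R$ proportional to
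\[
\exp\Bigl\{h\sum_{i\le N}g(X_i)-N\Lambda(h)\Bigr\}.
\]
The posterior given the exact incomes is $\pi$ conditioned on $[-h_0,h_0]$. By the strong law, the mode of $\pi$ tends in probability to the true $h$, and $-(\log\pi)''\ge c/d$. Hence $\pi([-h_0,h_0])\to1$ in probability.

For any real $y$, the function $x\mapsto e^{NIx^2/2}\{\pi(y+x)+\pi(y-x)\}$ is even and is a sum of log-convex functions. It is therefore nondecreasing in $|x|$. This likelihood ratio ordering shows that $\pi([y-w,y+w])\le2\Phi(w\sqrt{NI})-1$ for all $w>0$. The values of $h$ for which $G(h)$ is covered form an interval of length at most $2d/a$. By Jensen's inequality,
\[
1-\alpha\le\frac1{2h_0}\int_{-h_0}^{h_0}\Bigl\{2\Phi\Bigl(\frac da\sqrt{I\,E_{H_h}N}\Bigr)-1\Bigr\}\,dh+o(1).
\]
The integrand is bounded, so Fatou's lemma gives $1-\alpha\le2\Phi(z\sqrt{c_0\bar\xi^2I}/a)-1<1-\alpha$, a contradiction. \qed

\subsection{Proof of Theorem \ref{t3}}
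\noindent\emph{Part (i).} The passage from compactness to geometric decay below is analogous to the theory of exponential dichotomies of Sacker and Sell (1974). There is an integer $k\ge2$ such that every $H\in\PP$ with $1\le Q_H(u)\le4/u$ on $[1/k,1)$ has $\mu_H\le k$. Otherwise Helly's theorem would give a Zipf-bounded runaway limit.

Fix $F\in\PP$, drop the subscript $F$, and put $R(t)=tQ(t)$. Call $t$ \emph{light} if $T(t)\le kR(t)$. If $t$ is not light, apply the preceding statement to $F^{[t]}$ with incomes divided by $Q(t)$. It gives $s\in[t/k,t)$ with $R(s)>4R(t)$.

Start at $t_0=d/8$. Put $t_{i+1}=t_i/2$ if $t_i$ is light, and otherwise let $t_{i+1}$ be such a point $s$. Then $t_i\ge t_0k^{-i}$. A step from a light level multiplies $T$ by at most $1-1/(2k)$ and multiplies $T/R$ by at most 2. Any other step multiplies $T/R$ by at most $1/4$. So, once a light level has occurred, no two consecutive levels fail to be light.

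Let $J$ be the smallest integer with $4^J\ge t_0^{-2}$ and $(1-1/(2k))^J\le\alpha d/12$. Put
\[
\tau=t_0k^{-3J},\qquad n=\lceil36/(\tau\alpha^2d^2)\rceil .
\]
Since $J\le K\log(1/d)$, we have $n\le d^{-A}$, with $A$ independent of $F$. We show that $\wh G_n$ satisfies \eqref{goal}.

Suppose first that one of $t_0,\dots,t_{J-1}$ is light. Then at least $J$ of the first $3J$ levels are light, so $T(\tau)\le\alpha d\mu/12$. Also $\|Q(\cdot\vee\tau)\|_2^2\le Q(\tau)\mu\le\mu^2/\tau$. By \eqref{dev}, $E|\wh G_n-G|\le\alpha d$, and Markov's inequality applies.

Otherwise $\mu\ge R(t_J)\ge4^JR(t_0)\ge Q(t_0)/t_0$, and \eqref{big} gives $1-G\le3t_0$. By Chebyshev's inequality, except with probability $5/(n\tau)\le\alpha$, at most $2nt_0$ of the $U_i$ are below $t_0$ and at least $nt_J/2$ are below $t_J$. On this event $\bar X_n\ge R(t_J)/2$. Averaging the inequality $\min(X_i,X_j)\le Q(t_0)+X_i1\{U_j<t_0\}$ over $i\ne j$ gives $\wh\theta_n\le Q(t_0)+4t_0\bar X_n$. So $1-\wh G_n\le6t_0$, and both $G$ and $\wh G_n$ lie in $(1-d,1]$.

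\medskip
\noindent\emph{Part (ii).} Let $F_k$ run away to a Zipf-bounded law with quantile function $Q$. Put
\[
\rho(t)=t^{-1}\int_0^tuQ(u)\,du,\qquad\rho_*=\sup_t\rho(t)<\infty .
\]
Fix $\eps\in(0,1/4)$, and choose $t_0$ with $\rho(t_0)>(1-\eps)\rho_*$. For small $d$, choose $L$ between $(1-3\eps)/d$ and $(1-2\eps)/d$ so that $t=t_0e^{-L}$ is a continuity point of $Q$. Let $H$ have quantile function $u\mapsto Q(t_0u\vee t)$. Since $tQ(t)\le2\rho(t)$ and $Q(u)=\rho'(u)+\rho(u)/u$ almost everywhere,
\begin{align*}
t_0\mu_H&=tQ(t)+\int_t^{t_0}Q(u)\,du\le(3+L)\rho_*,\\
t_0\theta_H&\ge\frac2{t_0}\int_t^{t_0}uQ(u)\,du\ge2(1-\eps-e^{-L})\rho_* .
\end{align*}
Hence $1-G_H>2d$ for small $d$.

The laws $F_k^{[t_0]}$ form a runaway sequence, so their Gini indexes tend to 1. Their top-coded versions, with quantile functions $Q_{F_k}(t_0u\vee t)$, lie in $\PP$. By bounded convergence, the Gini indexes of these versions tend to $G_H$. For large $k$, lemma \ref{l4} applies to this pair at the level $e^{-L}$ and gives $n_\PP(d)\ge(1-2\alpha)e^{(1-3\eps)/d}$. \qed

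\subsection{Proof of Theorem \ref{t4}}
\noindent\emph{Part (i).} If $b_F\le B$ near 0, then $T_F'(t)/T_F(t)\ge1/(Bt)$ there, and so
\begin{equation}\label{pow}
Q_F(t)\le T_F(t)/t=O(t^{1/B-1}).
\end{equation}
Thus $\BB_\kappa\subset\DD$. Conditions (H1) and (H2) are clear.

Let $F_k\in\BB_\kappa$ converge weakly to $F\in\DD$. By Fatou's lemma we may pass to a subsequence with $\mu_{F_k}\to\mu_F+h$, where $0\le h\le\infty$. Then $T_{F_k}(t)\to T_F(t)+h$ for each $t$. At continuity points $s<t$ of $Q_F$, the definition of $\BB_\kappa$ gives
\[
\frac h{\mu_F+h}\le\lim_k\frac{T_{F_k}(s)}{T_{F_k}(t)}\le\kappa\,\frac{sQ_F(s)}{tQ_F(t)},
\]
where the left side is read as 1 if $h=\infty$. Letting $s\downarrow0$ shows that $h=0$. So no runaway limit lies in $\DD$, and $b_{F_k}\to b_F$ at continuity points. By right-continuity, $F\in\BB_\kappa$.

Top-coding at $x$ replaces $b_F(t)$ by 1 where $Q_F(t)\ge x$, and by $b_F(t)\{1-E(X-x)_+/T_F(t)\}$ elsewhere. The factor in braces increases with $t$, so the new law is in $\BB_\kappa$. Pareto laws have constant $b_F$. As their index decreases to 1, they run away to the Zipf-bounded law with $Q(t)=1/t$.

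The model $\mathcal G_g$ satisfies (H1) and (H2), and it has no runaway sequence by \eqref{big}. If $F_k\in\mathcal G_g$ converge weakly to $F\in\DD$, their means are therefore bounded. Since $uQ_{F_k}(u)\le\mu_{F_k}$, we get $\theta_{F_k}\to\theta_F$, while $\liminf\mu_{F_k}\ge\mu_F$. So $G_F\le g$. The same argument applies to each top group, and (H3) follows.

\medskip
\noindent\emph{Part (ii).} The function $f(s)=e^{-s}Q_F(e^{-s})/\mu_F$ is a probability density on $(0,\infty)$ with hazard rate $1/b_F(e^{-s})$. Thus $F\in\BB_1$ exactly when this hazard rate is nondecreasing. If $\log X$ has a log-concave density, its cumulative hazard is convex, and the inverse function $s\mapsto\log Q_F(e^{-s})$ is concave. Then $f$ is log-concave, so its hazard rate is nondecreasing.

Let $F\in\BB_1$ have finite variance, so that $T_F(t)=o(\sqrt t)$ by the Cauchy--Schwarz inequality. If $b_F\ge2$ everywhere, we would have $T_F(t)\ge\mu_F\sqrt t$. Hence $b_F\le B<2$ near 0, and \eqref{pow} gives $\gamma_F>2$.

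\medskip
\noindent\emph{Part (iii).} Put $t=e^{2-1/d}$, and note that $t<2d$. As the index of a Pareto law decreases to 1, its Gini index tends to 1. For its version top-coded at the level $t$, the value of $1-G$ tends to $(2-t)/(1+\log(1/t))>2d$. Lemma \ref{l4} gives the lower bound.

For the upper bound let $d$ be small, and put
\[
L=1/d+3\log(1/d),\qquad m=\lceil e^LL^6\rceil,\qquad\delta=3L^{-2}.
\]
Then $m\le d^{-10}e^{1/d}$ and $r_m\le e^{-L/2}L^{-2}$. Form $\CA_m$ for the model $\BB_1$, and report the midpoint of the range of Gini index over $\CA_m$ (or 0 if it is empty). By lemma \ref{l2}, it suffices to show that this range is shorter than $2d$.

Take two members of $\CA_m$, with means $\mu_j$, Gini indexes $G_j$, and densities $f_j$ as in part (ii), for $j=1,2$. Then $1-G_j=2\int_0^\infty e^{-s}f_j(s)\,ds$. Closeness gives
\[
\mu_1f_1(s)\le e^{2\delta}\mu_2f_2(s+\delta)\qquad\text{for }0<s\le L,
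\]
and likewise with the indexes interchanged. Put $P=\int_0^Lf_2\in(0,1)$. The interchanged inequality gives $\mu_2P\le e^{2\delta}\mu_1$, and so $f_1(s)\le e^{4\delta}f_2(s+\delta)/P$ on $(0,L]$. Put $s_0=2\log L$ and $S=2\int_0^{s_0+\delta}e^{-s}f_2(s)\,ds$. Then
\[
1-G_1\le2L^{-2}+e^{5\delta}S/P,\qquad S\le1-G_2\le1 .
\]
Let $h$ be the hazard rate of $f_2$ at $s_0+\delta$. Because the hazard rate is nondecreasing, $S\le2h$ and
\[
(L-s_0-\delta)h\le-\log(1-P)\le P/(1-P).
\]
Combining these bounds,
\begin{align*}
G_2-G_1&\le2L^{-2}+e^{5\delta}S\,\frac{1-P}P+(e^{5\delta}-1)S
\le\frac2{L-2\log L}+O(L^{-2})\\
&=2d-(2+o(1))\,d^2\log(1/d),
\end{align*}
uniformly in the two laws. This is less than $2d$ for small $d$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
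\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.
\item Blanchet, T., Fournier, J. and Piketty, T. (2022). Generalized Pareto curves: theory and applications. \emph{Rev. Income Wealth} 68, 263--288.
\item Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
\item Chattopadhyay, B. and De, S. K. (2015). Estimation of Gini index within pre-specified error bound. arXiv:1503.08156.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
\item Dantzig, G. B. (1940). On the non-existence of tests of ``Student's'' hypothesis having power functions independent of $\sigma$. \emph{Ann. Math. Statist.} 11, 186--192.
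\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.
\item Drasin, D. and Shea, D. F. (1972). P\'olya peaks and the oscillation of positive functions. \emph{Proc. Amer. Math. Soc.} 34, 403--411.
\item Dufour, J.-M., Flachaire, E., Khalaf, L. and Zalghout, A. (2022). Directional tests and confidence bounds on economic inequality. Working paper.
\item Hickernell, F. J., Jiang, L., Liu, Y. and Owen, A. B. (2013). Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}, 105--128. Springer.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Kunsch, R. J., Novak, E. and Rudolf, D. (2019). Solvable integration problems and optimal sample size selection. \emph{J. Complexity} 53, 40--67.
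\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 140--150.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\item Sacker, R. J. and Sell, G. R. (1974). Existence of dichotomies and invariant splittings for linear differential systems I. \emph{J. Differential Equations} 15, 429--458.
\item Shivam, Chattopadhyay, B. and Hazra, N. K. (2026). Asymptotically optimal sequential confidence interval for the Gini index under complex household survey design with sub-stratification. arXiv:2602.21579.
\item Sproule, R. N. (1985). Sequential nonparametric fixed-width confidence intervals for U-statistics. \emph{Ann. Statist.} 13, 228--235.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
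\item Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.} 18, 427--433.
\end{list}
\end{document}
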